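# Counting the Experiments that Identify Nonlinear Causal Models in the Presence of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments are expensive, so it matters how many are needed to learn a causal model. For linear models on $n$ variables, $O(\log n)$ joint interventions suffice, even with feedback and unobserved confounders. We ask whether this guarantee extends to nonlinear models, and prove that it does not. For contractive models that are monotone in their noise, exactly $n$ experiments are needed to identify the mechanisms. This holds for adaptive experimenters, independent noise and arbitrarily weak feedback. With additive, correlated Gaussian noise and analytic mechanisms, any fixed design needs $\Omega(n^{1/3})$ experiments merely to identify the graph. This second obstruction requires nonlinearity, feedback and confounding together: if any one is absent, $\Theta(\log n)$ experiments are necessary and sufficient for additive Gaussian models.

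## 1 Introduction

Gene networks, markets and control systems contain feedback loops, respond nonlinearly, and are driven by factors that nobody measures. Their causal structure is usually learned by experiment. Intervening on several variables at once can save a great deal of effort. Hyttinen et al. (2012) proved that a linear model with cycles and confounders is identified by observational data and any design satisfying the *pair condition*: for each ordered pair of variables, some experiment intervenes on the first and not on the second. Logarithmically many experiments meet this condition.

Recent methods fit nonlinear contractive models with cycles to interventional data (Sethuraman et al., 2023; Sethuraman and Fekri, 2025), without a comparable guarantee. Sethuraman and Fekri (2025) list the necessary conditions on intervention targets, under cycles and confounding, as an open problem. We give necessary conditions which show that neither the pair condition nor any other logarithmic design carries over. Our contributions are:

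1. A proof that a design determines the outcome of a new experiment only if a linear span condition holds. Hence exactly $n$ experiments are needed to identify the mechanisms, even adaptively. (§3.1)
2. A proof that $\Omega(n^{1/3})$ experiments are needed to identify the graph, even under additive Gaussian noise. (§3.2)
3. A proof that $O(\log n)$ experiments identify nonlinear cyclic models whose additive Gaussian noise is independent, and a construction of such designs. (§3.3, §4)

## 2 Related Work

**Experiment design with cycles:** Eberhardt et al. (2005) gave logarithmic bounds for acyclic models without confounders. Hyttinen et al. (2012, 2013) treated linear cyclic models with confounders. Closest to our lower bounds are Mokhtarian et al. (2023), who show that the worst-case number of experiments is at least the size of the largest strongly connected component. Xu and Zhang (2025) extend this line to confounded graphs. Those bounds concern what conditional independence relations reveal. Full distributions can reveal much more, as linear models on the same graphs show. Our counterexamples agree on the full distributions and belong to restricted functional classes.

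**Nonlinear cyclic models:** Mooij et al. (2011) proved generic identifiability for two variables with additive Gaussian noise. Sethuraman et al. (2023) fit contractive models with independent additive noise. Sethuraman and Fekri (2025) allow correlated and non-additive Gaussian noise, and prove recovery up to interventional Markov equivalence. We study exact identification of every model in a class, without faithfulness or genericity assumptions.

**Confounded additive noise models:** In acyclic models with correlated Gaussian noise, Saengkyongam and Silva (2020) identify joint effects from single interventions, and Jeunen et al. (2022) study the converse. Elahi et al. (2024) identify all average effects from $O(d\log^3 n)$ experiments, where $d$ is the maximum degree. We use two ideas from Jeunen et al.: recovering mechanisms before the noise covariance, and offsetting a linear edge by a noise correlation.

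**Proof techniques:** Our first counterexample uses the min-sum operation from iterative decoding (Wiberg, 1996). Our second applies Tverberg's theorem in the way Knill et al. (2000) did to construct quantum codes. Our upper bound is an instance of identification at infinity (Heckman, 1990).

## 3 Model Identifiability

**Problem Definition.** A structural causal model (SCM) on $n\ge2$ real variables has equations

$$X_j=F_j(X_{-j},U_j),\qquad U\sim\mathcal N(0,\Sigma),\quad \Sigma\succ0,$$

where each $F_j(x_{-j},\cdot)$ is an increasing bijection of $\mathbb R$. Its *gain* is the least $\kappa$ such that

$$\|F(x,u)-F(x',u)\|_1\le\kappa\|x-x'\|_1\quad\text{for all }x,x',u.$$

All our models have gain below one. By Banach's theorem, they have a unique equilibrium under every intervention.

The graph has an edge $k\to j$ when $F_j$ depends on $x_k$. A model is *unconfounded* if $\Sigma$ is diagonal. It is an *additive noise model* (ANM) if $F_j(x_{-j},u_j)=f_j(x_{-j})+u_j$.

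We name an *experiment* by its set $J\subseteq[n]$ of passive variables, those that are not intervened on. It reveals

$$\mathsf P\big(X_J\mid \mathrm{do}(X_{J^c}=x_{J^c})\big)\quad\text{for every }x_{J^c}.$$

Thus $J=[n]$ is the observational regime. We call the outcome of $J=\{j\}$ the *mechanism* of $X_j$. A *design* $\mathcal D$ is a collection of experiments, and $\operatorname{span}\mathcal D$ is the real span of their indicator vectors $\mathbf 1_J$. A design *identifies* a class if any two members that agree on it agree on all $2^n$ experiments.

There is a simple upper bound, following the two-step argument of Jeunen et al. (2022). Rescale each $U_j$ to unit variance. The quantiles of the mechanism of $X_j$ then determine $F_j$. So $n$ experiments determine all equations and the graph, and they identify unconfounded models. The noise is now a known function of $X$, so observational data determine $\Sigma$. Hence $n+1$ experiments always suffice.

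We first show that this bound is essentially optimal. We then show that additive noise does not restore logarithmic designs, and finally give conditions that do. Proofs are in the appendix.

### 3.1 Unidentifiability for Cyclic SCMs

**Theorem 1 (Unidentifiability outside the span of the design).** *For every $n\ge2$ and $\varepsilon\in(0,1)$ there is a finite, nonempty family of unconfounded models of gain at most $\varepsilon$ with the following properties.*

1. *For every member $\mathcal M$, design $\mathcal D$ and experiment $J^*$ with $\mathbf 1_{J^*}\notin\operatorname{span}\mathcal D$, another member agrees with $\mathcal M$ on $\mathcal D$ and disagrees on $J^*$.*
2. *For every adaptive, randomised strategy using at most $n-1$ experiments, there is a member whose mechanisms it recovers with probability at most $1/2$.*

The proof builds pairs of models whose log-density ratio in experiment $J$ is a fixed function times $\sum_{j\in J}a_j$, for a vector $a$ of our choice. Any $a$ orthogonal to the design is then invisible. The difficulty is that feedback puts a Jacobian determinant in the density. We arrange that at most one cycle, of length two, is active at almost every point. Negating $a$ then leaves the determinant unchanged.

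### 3.2 Unidentifiability for Confounded Cyclic ANMs

Additive noise is a strong restriction. Each mechanism is then described by a function of $n-1$ variables, while each experiment reveals a function of $n$ variables. Nevertheless, small designs fail.

**Theorem 2 (Unidentifiability of the graph under additive Gaussian noise).** *Let $m\ge1$, $n\ge2(m+1)^3$ and $\varepsilon\in(0,1)$. For every design of $m$ experiments there are two ANMs that agree on the design and have different graphs. They have the same $\Sigma$, real-analytic structural functions and gain at most $\varepsilon$.*

The same holds with gain measured in the Euclidean norm. Since designs of logarithmic size satisfy the pair condition, that condition is insufficient for large $n$, even together with observational data.

The proof finds many disjoint groups of variables that look alike to the design, and closes a nonlinear feedback loop through them. The loop has a phase that none of the experiments can detect. In one model the phase is constant. In the other, a further variable controls it.

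### 3.3 Identifiability for Unconfounded or Acyclic ANMs

By Theorem 1, identifying general mechanisms requires every coordinate vector to lie in the span of the design. For independent additive Gaussian noise, a coarse approximation to each coordinate vector is enough.

**Theorem 3 (Identifiability of nonlinear cyclic ANMs without confounding).** *Suppose that for every $j$ there is $\mu^j\in\operatorname{span}\mathcal D$ with $\mu^j_j=1$ and $|\mu^j_k|\le1/8$ for all $k\ne j$. Then $\mathcal D$ identifies the class of unconfounded ANMs.*

The mechanisms may be non-smooth and may grow linearly, and the graph may be complete.

To finish the comparison we record the acyclic case. It is a short extension of the argument of Saengkyongam and Silva (2020) to joint interventions and an unknown order.

**Proposition 4 (Identifiability of confounded ANMs without feedback).** *A design that contains the observational regime and satisfies the pair condition identifies the class of acyclic ANMs.*

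## 4 Designing the Experiments

**Unconfounded ANMs.** Let $\ell=\lceil256\ln n\rceil$ and draw $z_1,\dots,z_n$ independently and uniformly from $\{\pm1\}^\ell$. For $j\ne k$, Hoeffding's inequality gives

$$\mathsf P\big(|\langle z_j,z_k\rangle|>\ell/8\big)\le2e^{-\ell/128}\le2/n^2.$$

By a union bound, some choice has $|\langle z_j,z_k\rangle|\le\ell/8$ for all $j\neq k$. Use the experiments $[n]$ and $J_i=\{k:z_k(i)=1\}$ for $i\le\ell$. The vectors

$$\mu^j=\frac1\ell\sum_i z_j(i)\,(2\cdot\mathbf 1_{J_i}-\mathbf 1_{[n]})$$

have entries $\langle z_j,z_k\rangle/\ell$, so Theorem 3 applies.

**Acyclic or linear ANMs.** Label the variables by distinct binary strings. For each bit, use the set on which it equals one and the complement of that set, and add $[n]$. These $2\lceil\log_2n\rceil+1$ experiments satisfy the pair condition. They identify acyclic ANMs by Proposition 4, and linear ANMs by the theorem of Hyttinen et al. (2012) quoted in §1.

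**A matching lower bound.** If a design has $m<\log_2 n$ experiments, two variables, say $X_1$ and $X_2$, are passive in exactly the same ones. Take $X_1=U_1$ and $X_2=X_1/2+U_2$, with independent noises of variances $1$ and $3/4$, and leave all other variables isolated. Exchanging $X_1$ and $X_2$ gives a different model with the same data. Both models are linear, acyclic and unconfounded.

The table summarises the size of the smallest identifying design.

| Model class | Number of experiments |
|---|---|
| Linear ANMs, with cycles and confounding | $\Theta(\log n)$ (known) |
| Acyclic ANMs, with nonlinearity and confounding | $\Theta(\log n)$ |
| Unconfounded ANMs, with nonlinearity and cycles | $\Theta(\log n)$ |
| All ANMs | more than $(n/2)^{1/3}-1$, at most $n+1$ |
| Unconfounded SCMs | exactly $n$ |
| All SCMs | $n$ or $n+1$ |

## 5 Conclusions & Future Work

The logarithmic guarantee for linear cyclic models does not extend to nonlinear ones. For general mechanisms, no strategy improves on isolating each variable in turn. Under additive Gaussian noise, the cost becomes polynomial when nonlinearity, feedback and confounding occur together.

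Several questions remain. We have not determined the exponent for confounded ANMs, and Theorem 2 covers only designs fixed in advance. We do not know whether every design of rank $n$ identifies unconfounded SCMs. Finally, Theorem 3 uses the $\ell_1$ gain and the tails of the distributions, and it gives no finite-sample guarantee.

# Appendix

Auxiliary notation is local to each proof. We use one standard fact throughout. Suppose the structural equations are written as $h_j(X)=V_j$, where $h$ is locally Lipschitz and $V_J$ has density $\rho_J$. Unique solvability and the area formula show that, for each fixed $x_{J^c}$, experiment $J$ has density

$$p_J(x)=\rho_J(h_J(x))\,\big|\det\partial_Jh_J(x)\big|\tag{1}$$

in $x_J$. Here $\partial_Jh_J$ is the Jacobian with respect to $x_J$. For an ANM we take $h(x)=x-f(x)$ and $V=U$.

## A Proof of Theorem 1: Unidentifiability Outside the Span

**A one-dimensional deformation.** Define

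$$s(x)=\operatorname{sgn}(x)\max\{0,\min(|x|,2-|x|)\},\qquad y\boxplus w=\operatorname{sgn}(yw)\min(|y|,|w|).$$

The function $s$ is $1$-Lipschitz, takes values in $[-1,1]$ and vanishes outside $(-2,2)$. The operation $\boxplus$ is associative, commutative and $1$-Lipschitz in each argument.

For $|a|\le1/2$, $x\in\mathbb R$ and $|w|\le1$, put

$$
\begin{aligned}
\varphi(x,w)&=s(x)\boxplus w,\\
\omega(x,w)&=\max\{0,\,2-|w|-\max(|x|,|w|)\},\\
r_a(x,w)&=1-a^2\big[(1-\min(|x|,|w|))^2-(1-|w|)^2\big],\\
q_a&=r_a\,e^{a\varphi},\qquad \psi_a=a\,\omega\, e^{a\varphi}.
\end{aligned}
$$

These functions are Lipschitz, with $3/4\le r_a\le1$ and $0\le\omega\le2$. We have $q_a=1$ when $w=0$. We have $q_a=1$ and $\psi_a=0$ when $|x|\ge2$.

Almost everywhere,

$$\partial_wq_a+\partial_x\psi_a=e^{a\varphi}\big[\partial_wr_a+a^2\omega\,\partial_x\varphi+a(r_a\partial_w\varphi+\partial_x\omega)\big]=0.$$

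To verify the last equality, take $w\neq0$ and consider three regions.

- If $|x|<|w|$, then $\varphi=x\operatorname{sgn}w$ and $\omega=2-2|w|$. So $\partial_w\varphi=\partial_x\omega=0$ and $\partial_wr_a=-a^2\omega\operatorname{sgn}w$.
- If $|w|<|x|<2-|w|$, then $\varphi=w\operatorname{sgn}x$, $r_a=1$ and $\partial_x\omega=-\operatorname{sgn}x$.
- If $|x|>2-|w|$, then $\varphi=s(x)\operatorname{sgn}w$, $r_a=1$ and $\omega=0$.

Integrating gives

$$\int_{-\infty}^x\big(q_a(y,w)-1\big)\,dy=-\int_0^w\psi_a(x,w')\,dw'.\tag{2}$$

**Constructing the family.** For each pair $(\mathcal D,J^*)$ with $\mathbf 1_{J^*}\notin\operatorname{span}\mathcal D$, choose a vector orthogonal to $\operatorname{span}\mathcal D$ but not to $\mathbf 1_{J^*}$. This gives a finite list $a^1,\dots,a^N\in\mathbb R^n$. Scale it so that $\|a^i\|_1=\varepsilon/3$.

Call the interval $(5i-2,5i+2)$ *cell $i$*. Let $\pi$ be a positive continuous probability density that equals a constant $\pi_0$ on all $N$ cells. Define

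$$w^i_j(x)=\mathop{\boxplus}_{k\ne j}s(x_k-5i),\qquad \varphi^i(x)=\mathop{\boxplus}_{k\in[n]}s(x_k-5i).$$

For $\sigma\in\{\pm1\}^N$, set

$$Q^\sigma_j(x)=\pi(x_j)\prod_{i=1}^Nq_{\sigma_ia^i_j}\big(x_j-5i,\,w^i_j(x)\big).$$

The cells are disjoint, so by (2) the integral of $Q_j^\sigma$ in its $j$th argument, up to $x_j$, is

$$C^\sigma_j(x)=\int_{-\infty}^{x_j}\pi(y)\,dy-\pi_0\sum_i\int_0^{w^i_j(x)}\psi_{\sigma_ia^i_j}(x_j-5i,w)\,dw.\tag{3}$$

Thus $C^\sigma_j$ is a distribution function in $x_j$ with a positive density. Define $\mathcal M^\sigma$ by solving $C^\sigma_j(X)=\Phi(U_j)$ for $X_j$. Here the $U_j$ are independent standard Gaussians with distribution function $\Phi$.

**Bounding the gain.** Expression (3) is continuously differentiable in $(x_j,w^1_j,\dots,w^N_j)$. By the implicit function theorem, the derivative of $F_j$ with respect to $w^i_j$ is

$$v^i_j=\sigma_i\,a^i_j\,\frac{\omega(x_j-5i,w^i_j)}{r_{a^i_j}(x_j-5i,w^i_j)},\qquad |v^i_j|\le\tfrac83|a^i_j|.\tag{4}$$

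Moving one coordinate by $\Delta$ within cell $i$ changes only the quantities $w^i_j$, each by at most $|\Delta|$. So it changes $F$ by at most $\frac83\|a^i\|_1|\Delta|\le\varepsilon|\Delta|$ in $\ell_1$. Moving a coordinate outside the cells changes nothing. Any displacement splits into such moves, so the gain is at most $\varepsilon$.

**Flipping one sign.** Let $\sigma'$ differ from $\sigma$ only in position $i$. Fix $J$ and $x_{J^c}$. We claim that for almost every $x_J$,

$$p^\sigma_J(x)=p^{\sigma'}_J(x)\,\exp\Big(2\sigma_i\,\varphi^i(x)\sum_{j\in J}a^i_j\Big).\tag{5}$$

Let $K$ be the open cube on which all $n$ coordinates lie in cell $i$. Off $K$, the $i$th term of (3) vanishes, so $C^\sigma=C^{\sigma'}$ there. Also $\varphi^i=0$ off $K$. If an intervened coordinate lies outside cell $i$, the two systems of equations coincide and (5) follows. Otherwise (1) gives (5) off the closure of $K$, and the boundary is null in $x_J$.

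It remains to consider $x\in K$. Apply (1) with $h=C^\sigma$ and independent uniform noise:

$$p^\sigma_J(x)=|\det(I-A)|\prod_{j\in J}Q^\sigma_j(x),\qquad A_{jk}=v^i_j\,\partial_kw^i_j\quad(j,k\in J).$$

The diagonal of $A$ is zero, so the determinant is $1$ if $|J|\le1$.

Suppose $|J|\ge2$. For almost every $x_J$, each number $|s(x_k-5i)|$ with $k\in J$ is nonzero and differs from the other $n-1$ such numbers. Near such a point, $w^i_j$ depends on at most one passive coordinate: the one with the smallest number in $J\setminus\{j\}$. Let $k,l$ be the two passive indices with the smallest numbers. All nonzero entries of $A$ lie in columns $k$ and $l$. Hence

$$\det(I-A)=1-A_{kl}A_{lk}>0.$$

By (4), flipping $\sigma_i$ negates $A$, so it preserves this determinant. Since $r_a=r_{-a}$, we also have $Q^\sigma_j/Q^{\sigma'}_j=\exp(2\sigma_ia^i_j\varphi^i)$. This proves (5).

The densities are positive and $\varphi^i\ne0$ almost everywhere on $K$. Therefore $\mathcal M^\sigma$ and $\mathcal M^{\sigma'}$ agree on $J$ exactly when $\langle a^i,\mathbf 1_J\rangle=0$. Part 1 follows from the choice of the list.

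**Adaptive strategies.** Fix the strategy's random seed, and group the sign vectors by the transcript they produce. A transcript uses a design $\mathcal D$ of at most $n-1$ experiments, so some $\mathbf 1_{\{j\}}$ lies outside its span. Let $a^i$ be the vector chosen for $(\mathcal D,\{j\})$.

Flipping $\sigma_i$ preserves every answer in the transcript, and hence every adaptive choice. It changes the mechanism of $X_j$. Each group thus splits into pairs, and the output is correct for at most one member of each pair. Averaging over the seed and a uniform $\sigma$ proves part 2. ∎

## B Proof of Theorem 2: Unidentifiability under Additive Gaussian Noise

Let the design be $J_1,\dots,J_m$, and let $P_l$ be the coordinate projection onto $J_l$. If some $X_j$ is never passive, compare $f=0$ with the model whose only nonzero function is $f_j(x)=\varepsilon x_k$, for some $k\neq j$. So assume that every variable is passive at least once.

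**Finding groups that look alike.** Tverberg's theorem (Tverberg, 1966) states that any list of at least $(R-1)(D+1)+1$ points in $\mathbb R^D$ can be partitioned into $R$ parts whose convex hulls share a point.

For $k<n$, let $\chi_k\in\{0,1\}^m$ record the experiments in which $X_k$ is passive. Apply the theorem to the symmetric matrices $\chi_k\chi_k^\top$, with $D=m(m+1)/2$ and $R=4(m+1)$. There are enough points, because

$$(4m+3)(D+1)+2\le2(m+1)^3\le n.$$

Let $G$ be the common point. For each part $p$, let $b_p\in\mathbb R^n$ contain the square roots of its convex weights, with zeros elsewhere. These are unit vectors with disjoint supports, and

$$\langle P_lb_p,P_{l'}b_p\rangle=G_{ll'}\quad\text{for all }p,l,l'.$$

Let $t=\operatorname{rank}G$, so $1\le t\le m$. Choose $g_1,\dots,g_m$ spanning $\mathbb R^t$ with Gram matrix $G$. Equality of Gram matrices gives linear isometries $V_p:\mathbb R^t\to\mathbb R^n$ with $V_pg_l=P_lb_p$. The range of $V_p$ is supported in part $p$.

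Put $r=t+1$, so $4r\le R$. Identify $\mathbb C^r$ with $\mathbb R^{2r}$, and $\mathbb C^{r\times t}$ with $\mathbb R^{2r\times t}$, by stacking real and imaginary parts. Write $y_p$ for the real coordinates of $y\in\mathbb C^r$, and $Z_p\in\mathbb R^t$ for the real rows of $Z\in\mathbb C^{r\times t}$. Define real-linear maps into $\mathbb R^n$ by

$$ay=\sum_{p=1}^{2r}y_pb_p,\qquad \alpha Z=\sum_{p=1}^{2r}V_pZ_p,\qquad \beta Z=\sum_{p=1}^{2r}V_{2r+p}Z_p.$$

Let $A$ be the union of the first $2r$ parts and $B$ the union of the next $2r$. The ranges of $a$ and $\alpha$ are supported in $A$, and the range of $\beta$ in $B$. Neither set contains $n$. With $\top$ denoting the real adjoint,

$$\alpha^\top\alpha=\beta^\top\beta=I,\qquad\alpha^\top\beta=0.$$

Moreover $\alpha(yg_l^\top)=P_l\,ay$, and $\beta(yg_l^\top)$ is supported in $J_l$.

**Constructing the models.** Let $H$ denote the conjugate transpose. For $Z\in\mathbb C^{r\times t}$, define $\nu(Z)\in\mathbb C^r$ by

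$$\nu(Z)^Hy=\det[\,Z\mid y\,]\quad\text{for all }y\in\mathbb C^r.$$

Then $\nu$ is polynomial in the real coordinates, $\nu(Z)^HZ=0$, and $\nu(Z)\ne0$ when $Z$ has full column rank. For unitary $W$, the identity $\det[WZ\mid y]=\det W\,\det[Z\mid W^Hy]$ gives

$$\nu(WZ)=\overline{\det W}\;W\nu(Z).\tag{6}$$

For $\delta>0$ and $\theta\in\mathbb R$, let

$$\eta_\theta(Z)=\delta\,e^{\mathrm i\theta}e^{-\|Z\|_F^2}\,\nu(Z).$$

Put $L=I-\beta\alpha^\top$ and define

$$f(x)=\beta\alpha^\top x+a\,\eta_\theta(\beta^\top x),\qquad\Sigma=L^\top L.$$

Model $\mathcal M$ uses $\theta=0$, and model $\mathcal M'$ uses $\theta=x_n$.

The linear term has edges only from $A$ to $B$. Hence every principal submatrix of $L$ has determinant one, and $\Sigma\succ0$. The nonlinear term has edges only from $B\cup\{n\}$ to $A$. So no $f_j$ depends on $x_j$, and $f_n=0$. Both models are real-analytic.

In $\mathcal M$, the variable $X_n$ has no children. In $\mathcal M'$ it has at least one, because $a$ is injective, $\beta^\top$ is onto and $\nu\not\equiv0$. The graphs therefore differ.

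To make the gain small, multiply the variables in $B$ by $\gamma>0$ in both models. The structural functions become

$$\gamma\,\beta\alpha^\top x+a\,\eta_\theta(\beta^\top x/\gamma).$$

The derivatives of $\eta$ in $(Z,\theta)$ are uniformly $O(\delta)$. Choosing first $\gamma$ and then $\delta$ small makes the Lipschitz constant at most $\varepsilon$ in any given norm. Rescaling preserves graphs, unique solvability and agreement on experiments. So it suffices to prove agreement in the original coordinates.

Fix an experiment $J=J_l$, and write $P=P_l$ and $g=g_l$. We show that neither factor of (1) depends on $\theta$.

**The Gaussian factor.** The definition of $L$ gives

$$L(\alpha+\beta)=\alpha,\qquad L^\top\alpha=\alpha,\qquad L^\top(\alpha+\beta)=\beta.$$

For $y\in\mathbb C^r$, let $\zeta(y)=(\alpha+\beta)(yg^\top)$. This vector is supported in $J$, and $L\zeta(y)=\Sigma\zeta(y)=P\,ay$. Hence

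$$L_{JJ}^{-1}(ay)_J=\Sigma_{JJ}^{-1}(ay)_J=\zeta(y)_J.\tag{7}$$

Write $Z=\beta^\top x$ and $\eta=\eta_\theta(Z)$, so that $h(x)=Lx-a\eta$. By (7),

$$h_J^\top\Sigma_{JJ}^{-1}h_J=(Lx)_J^\top\Sigma_{JJ}^{-1}(Lx)_J-2\langle Lx,\zeta(\eta)\rangle+\|\eta\|_2^2\|g\|_2^2.$$

The middle term vanishes, since

$$\langle Lx,\zeta(\eta)\rangle=\langle x,\beta(\eta g^\top)\rangle=\operatorname{Re}(\eta^HZg)=0.$$

The other two terms do not depend on $\theta$.

**The Jacobian factor.** If $n\in J$, row $n$ of $\partial_Jh_J$ is the $n$th coordinate vector. The other entries of column $n$ then do not affect the determinant. So in both models we may hold $\theta$ fixed when differentiating.

Define the real-linear map $T_\theta:\mathbb C^r\to\mathbb C^r$ by the directional derivative $T_\theta y=D\eta_\theta(Z)[yg^\top]$. Let $a_J$ and $\beta_J$ consist of the rows of $a$ and $\beta$ in $J$. Then

$$
\begin{aligned}
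\det\partial_Jh_J&=\det\big(L_{JJ}-a_J\,D\eta_\theta(Z)\,\beta_J^\top\big)\\
&=\det\big(I-D\eta_\theta(Z)\,\beta_J^\top L_{JJ}^{-1}a_J\big)\\
&=\det(I-T_\theta).
\end{aligned}
$$

These are real determinants. The second line uses $\det L_{JJ}=1$ and Sylvester's determinant identity. The third uses (7) and $\beta^\top\zeta(y)=yg^\top$.

The matrix $Z$ has only $r-1$ columns. So there is a unitary $W$ with $WZ=Z$ and complex determinant $e^{\mathrm i\theta}$: multiply one direction orthogonal to the columns by $e^{\mathrm i\theta}$, and fix its orthogonal complement. By (6),

$$\eta_\theta(WZ')=W\eta_0(Z')\quad\text{for all }Z'.$$

Differentiating at $Z'=Z$ in the direction $yg^\top$ gives $T_\theta W=WT_0$. Thus $\det(I-T_\theta)=\det(I-T_0)$.

Both factors of (1) coincide in $\mathcal M$ and $\mathcal M'$, at every $x$ and for every experiment in the design. ∎

## C Proof of Theorem 3: Identifiability without Confounding

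Suppose two unconfounded ANMs agree on $\mathcal D$. Write $h=x-f$ and $h'=x-f'$ for their residuals, and $\sigma_k,\sigma'_k$ for their noise standard deviations.

**Removing the determinant.** Let $\kappa<1$ bound both gains. Wherever $\partial_Jf_J$ exists, its eigenvalues have modulus at most $\kappa$, and likewise for $f'$. So the Jacobian factors in (1) lie in $[(1-\kappa)^n,2^n]$. Taking logarithms in (1) shows that, for each $J\in\mathcal D$,

$$\sum_{k\in J}\Big(\frac{h_k(x)^2}{\sigma_k^2}-\frac{h'_k(x)^2}{\sigma_k'^2}\Big)$$

is bounded. The bound holds for almost every $x_J$, uniformly in $x_{J^c}$, and hence on all of $\mathbb R^n$ by continuity.

Factor the $k$th summand as $g_kd_k$, where $c_k=1/\sigma_k+1/\sigma_k'$ and

$$g_k=\frac1{c_k}\Big(\frac{h_k}{\sigma_k}+\frac{h'_k}{\sigma'_k}\Big),\qquad d_k=c_k\Big(\frac{h_k}{\sigma_k}-\frac{h'_k}{\sigma'_k}\Big).$$

Since $\mu^j\in\operatorname{span}\mathcal D$, the function

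$$B_j(x)=\sum_k\mu^j_k\,g_k(x)\,d_k(x)$$

is bounded for every $j$.

All Lipschitz constants below refer to $\ell_1$. We have $g_k=x_k-\bar f_k(x_{-k})$, where $\bar f_k$ is a convex combination of $f_k$ and $f'_k$. Thus each $g_k$ is $1$-Lipschitz, the vector $\bar f$ is $2$-Lipschitz, and the vector $g$ is $3$-Lipschitz.

Each $d_k$ equals $\tau_kx_k$ plus a function of $x_{-k}$, where $\tau_k=\sigma_k^{-2}-\sigma_k'^{-2}$. Let $\Lambda<\infty$ be the largest of the Lipschitz constants of the $d_k$.

**Showing that $\Lambda=0$.** Fix $j$ and $x,y\in\mathbb R^n$. Let $e_j$ be the $j$th coordinate vector. For $t>0$ put $x_t=x+te_j$ and $y_t=y+te_j$, and let $\rho=\|y-x\|_1$. Then

$$B_j(y_t)-B_j(x_t)=\sum_k\mu^j_k\Big[g_k(x_t)\big(d_k(y_t)-d_k(x_t)\big)+d_k(y_t)\big(g_k(y_t)-g_k(x_t)\big)\Big].$$

As $t\to\infty$, the term $k=j$ equals

$$t\,\big[d_j(y)-d_j(x)+\tau_j(g_j(y)-g_j(x))\big]+O(1).$$

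For the other terms we have

$$\sum_{k\ne j}|g_k(x_t)|\le2t+O(1),\qquad |d_k(y_t)-d_k(x_t)|\le\Lambda\rho,$$

$$|d_k(y_t)|\le\Lambda t+O(1),\qquad \sum_{k\neq j}|g_k(y_t)-g_k(x_t)|\le3\rho.$$

Their total is therefore at most $\frac58\Lambda\rho t+O(1)$ in absolute value. Since $B_j$ is bounded, dividing by $t$ and taking the limit gives

$$\big|d_j(y)-d_j(x)+\tau_j(g_j(y)-g_j(x))\big|\le\tfrac58\Lambda\|y-x\|_1.\tag{8}$$

Taking $y=x+e_j$ in (8) gives $2|\tau_j|\le\frac58\Lambda$. Substituting this back, and using that $g_j$ is $1$-Lipschitz, yields

$$|d_j(y)-d_j(x)|\le\tfrac{15}{16}\Lambda\|y-x\|_1.$$

This holds for all $j,x,y$, so $\Lambda=0$.

**Identifying the model.** Every $d_k$ is now constant. In particular $\tau_k=0$, so $\sigma_k=\sigma'_k$. Dividing $B_j(te_j)$ by $t$ and letting $t\to\infty$ gives $|d_j|\le\frac28\max_k|d_k|$ for every $j$. Hence all $d_k$ vanish, and $f=f'$. ∎

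## D Proof of Proposition 4: Identifiability without Feedback

Fix a topological order of an acyclic ANM, an experiment $J$ and an index $k\in J$. Let $E$ be the set of passive variables preceding $k$. Given the intervention values, $X_E$ is a bijective function of $U_E=h_E(X)$ and has a positive density. Gaussian conditioning gives

$$\mathbb E\big[X_k\mid X_E=x_E,\ \mathrm{do}(X_{J^c}=x_{J^c})\big]=f_k(x)+\Sigma_{kE}\Sigma_{EE}^{-1}h_E(x).\tag{9}$$

The right side is continuous, so the experiment determines it everywhere.

Let two acyclic ANMs $\mathcal M,\mathcal M'$ agree on the design. We show by induction on $n$ that they are equal. For $n=1$, observational data give the mean and variance.

**Finding a common sink.** Let $j$ be a sink of $\mathcal M$, and suppose it has a child in $\mathcal M'$. Let $k$ be its first child in a topological order of $\mathcal M'$. The pair condition provides $J$ with $k\in J$ and $j\notin J$.

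Apply (9) in $\mathcal M'$. The set $E$ contains neither $j$ nor a child of $j$, so $h'_E$ does not depend on $x_j$, whereas $f'_k$ does. Hence the law of $X_J$ depends on $x_j$. This is impossible in $\mathcal M$, so $j$ is a sink of both models.

**Identifying its equation.** Delete $j$ from the models and from the design. By induction, $h_{-j}=h'_{-j}$. For each $J\ni j$ in the design, apply (9) in both models with $j$ placed last. Subtracting gives

$$f_j-f'_j=\langle c^J,h_{-j}\rangle$$

for a constant vector $c^J$ supported in $J\setminus\{j\}$.

The map $h_{-j}$ is onto $\mathbb R^{n-1}$, so $c^J$ is the same for all such $J$. By the pair condition, each $k\ne j$ is missing from one of them. Thus $c^J=0$ and $f_j=f'_j$. The observational residuals then give $\Sigma=\Sigma'$. ∎
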